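# The Co-Execution Capacity of Asynchronous Federated Learning With Poisson Application Arrivals and a Hard Lag Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—A mobile device saves energy by postponing federated training until a foreground application starts, but its model grows stale as the other devices update. We ask how many updates per unit time such a system can deliver, and how far ahead it must foresee the applications. We consider $n$ identical devices with independent unit-rate Poisson application arrivals, negligible training time and lag at most $n-1+\Delta$, as $n,\Delta\to\infty$. Suppose a fraction $\varepsilon$ of the updates, bounded away from one, may run without an application. We prove that the optimal online rate is asymptotic to $\min\{\Delta/(s-1+e^{-s}),\,n/(1-\varepsilon)\}$, where $s=\min\{\ln(1/\varepsilon),\ln\Delta\}$. Now suppose every update must be co-executed. For $\Delta\le n/\ln n$, an offline scheduler is faster by a factor $\Theta(\ln\Delta)$, and a look-ahead of $2\ln\ln\Delta-\mathcal O(1)$ is necessary and sufficient to come within a constant factor of it. For $n/\ln n\le\Delta=\mathcal O(n)$, a look-ahead of $2\ln\ln\Delta+\omega(1)$ attains the offline rate asymptotically.**

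***Index Terms*—Asynchronous federated learning, application co-execution, staleness, look-ahead, optimal stopping.**

## I. Introduction

On-device training drains batteries. Wang and Wu [1] observed that it costs markedly less when it shares the hardware with a foreground application. They designed an offline scheduler that knows the application arrivals and an online scheduler that does not. Their experiments run the offline scheduler with a finite look-ahead window.

This raises a question that their analysis leaves open. *With energy and staleness budgets fixed, what is the highest possible update rate, and how much look-ahead does it take to approach the offline rate?*

The difficulty is the circular dependence identified in [1]. Lag counts the updates of other devices, so no device has a deadline in wall-clock time. Every update brings the other deadlines closer, and the scheduler can postpone them all by idling. An upper bound must cover every such way of steering the deadlines.

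We show that, in the regimes below, steering gains nothing to first order. The problem reduces to a stopping problem for one device, in which the hard lag bound acts like a permitted miss probability of about $1/\Delta$. For the model in the abstract, the contributions are as follows.

1) We determine the online trade-off among energy, lag and update rate, including its leading constant, for every relative growth of $n$ and $\Delta$.
2) We determine the optimal rate with look-ahead $w$ in two regimes: $\varepsilon=0$ with $\Delta=\mathcal O(n)$ and $w=o(\ln n)$, and general $\varepsilon$ with $\Delta(w+s)=o(n)$. One scheduler attains all these rates and never violates the lag bound.
3) We bound the offline rate under full co-execution and locate the look-ahead needed to compete with it.

## II. Background

### A. Energy and Staleness

The schedulers of [1], [2] use Lyapunov optimization [3] to obtain an $[\mathcal O(1/V),\mathcal O(V)]$ trade-off under a time-averaged gradient-gap constraint. This guarantee is relative to an optimum that is not evaluated. We bound the lag on every sample path, as the convergence theorem of [1] assumes, and compute the optimum.

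Average delay is tied to the number of concurrent workers [4]. Leconte et al. [5] and Alahyane et al. [6], [7] balance staleness against update frequency by optimizing task routing in queueing networks. These are the closest analyses in federated learning. They optimize within a family of policies, whereas our bounds cover all schedulers with the given information.

### B. Scheduling With Future Information

Carr and Hajek [8] study queues with Poisson service opportunities, with and without advance knowledge. For admission control, Spencer, Sudan and Xu [9] show that logarithmic look-ahead removes a logarithmic online penalty, and Xu [10] proves that this order is necessary. Christou et al. [11] obtain gains from look-ahead in batching. In our problem, a logarithmic penalty is removed by a doubly logarithmic window.

Large-system analysis of opportunistic scheduling with prescribed deadlines appears in [12]. Our single-device rule is a look-ahead variant of the threshold rule for the parking problem [13]. We also use Little's law [14], a counting argument familiar from juggling sequences [15], and the method of mixtures [16]. The main new step is the reduction to one device when the scheduler itself controls the deadlines.

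## III. Motivation

Write $H_m=1+1/2+\dots+1/m$, and measure time in mean inter-arrival times of one device.

*Observation 1. (Minimum Lag):* No schedule keeps all lags below $n-1$. Round robin attains this value, but under full co-execution it delivers only one update per unit time.

*Explanation:* The latest updates of the $n$ devices are distinct, so the oldest has already been followed by $n-1$ others. Round robin waits for one specified device at a time.

*Observation 2. (Slack Buys Speed):* An extra lag of $\Delta<n$ permits the rate $(\Delta+1)/H_{\Delta+1}$.

*Explanation:* Let the $\Delta+1$ stalest devices train at their next arrivals, and repeat. Each group takes mean time $H_{\Delta+1}$.

The relevant resource is therefore the slack $\Delta$ above the unavoidable lag.

## IV. System Model

Applications arrive at the devices according to independent Poisson processes of rate one. A schedule is an infinite sequence of updates $(t_k,i_k)$ with $0<t_1\le t_2\le\cdots$. Training is instantaneous (see Section VII), and a device updates at most once per instant.

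An update is *co-executed* if $t_k$ is an arrival of device $i_k$, and *standalone* otherwise. Let $N(T)$ count the updates up to time $T$, with $\mathbb EN(T)<\infty$, and let $S(T)$ count the standalone ones. If the two modes cost energies $E_c<E_b$, a standalone fraction $\varepsilon$ costs $E_c+\varepsilon(E_b-E_c)$ per update. Thus $\varepsilon$ represents the energy budget.

*Definition 1. (Tasks and Lag):* Update $k$ *opens* task $k$: its device downloads the current model. The next update of that device, with index $\sigma(k)$, *closes* the task with lag $\sigma(k)-k-1$. Initially, devices $1,\dots,n$ hold tasks $1-n,\dots,0$. We require

$$\sigma(k)\le k+L\quad\text{for all }k,\qquad L=n+\Delta. \tag{1}$$

In particular, any $L$ consecutive updates include every device.

*Definition 2. (Look-Ahead):* Let $\mathcal F_x$ be generated by the arrivals up to time $x$ and the scheduler's independent randomness. A scheduler has look-ahead $w$ if each $t_k+w$ is a stopping time at which $i_k$ is known. It is *online* if $w=0$. An *offline* scheduler, written $w=\infty$, knows all arrivals.

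*Definition 3. (Capacity):* $C_w(\varepsilon)$ is the supremum of $\liminf_T\mathbb EN(T)/T$ over schedulers with look-ahead $w$ that satisfy (1) and $\limsup_T\mathbb ES(T)/\mathbb EN(T)\le\varepsilon$. For $\varepsilon=0$ we require $S\equiv0$.

Throughout, $\varepsilon\le\varepsilon_0$ for a fixed $\varepsilon_0\in(0,1)$. We first let $T\to\infty$ and then $n,\Delta\to\infty$. Both $w$ and $\varepsilon$ may depend on $n,\Delta$. The notation $\mathcal O_T(1)$ means bounded in $T$ with the other parameters fixed.

## V. Offline Scheduling Baseline

The results of this section hold for every scheduler satisfying (1). Define the *lead* of task $k$ as $Y_k=t_{k+L}-t_{\sigma(k)}\ge0$, the time by which it beats its eventual deadline.

*Property 1:* On every sample path, $\sum_{k:\,k+L\le N(T)}Y_k\le\Delta T$.

*Proof:* $Y_k$ is the length of $\{t:\sigma(k)\le N(t)<k+L\}$. When $N(t)=j$, exactly $j$ tasks are closed. They include the $(j-\Delta)^+$ tasks with $k+L\le j$. Hence each $t$ is counted at most $\Delta$ times. □

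*Property 2:* $C_\infty(0)\le\min\{e(\Delta+1),\,L/H_n\}$, and $C_\infty(\varepsilon)\le n/(1-\varepsilon)$.

*Proof:* Choose $\sigma(1-n),\sigma(2-n),\dots$ in order. The value $\sigma(k)$ lies in $\{1,\dots,k+L\}$, where $k+n-1$ values are already used. This leaves $\Delta+1$ choices, so there are at most $(\Delta+1)^{K+n}$ feasible sequences $i_1,\dots,i_K$.

The earliest time by which a given sequence can be co-executed is a sum of $K$ independent unit exponentials. Therefore

$$\mathbb P(N(T)\ge K)\le(\Delta+1)^{K+n}\frac{T^K}{K!}\le(\Delta+1)^n\Big(\frac{e(\Delta+1)T}{K}\Big)^K,$$

which gives the bound $e(\Delta+1)$.

Next, cut time whenever every device has had an arrival since the previous cut. The pieces are i.i.d. with mean $H_n$, and $t_{jL}$ cannot precede the $j$-th cut. The renewal theorem gives $L/H_n$. The last bound follows from $\mathbb E[N(T)-S(T)]\le nT$. □

We also need to know that even offline schedulers can rarely co-execute in fast bursts. Divide the updates into consecutive *blocks* of $\Delta$. For $0<\eta<1/2$, call a block *short* if it spans time at most $\eta$, and *long* otherwise.

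*Lemma 1:* Let $Q$ count the co-executed updates in short blocks completed by time $T$. Then

$$\mathbb EQ\cdot\ln\frac1{2\eta}\le5\,\mathbb EN(T)+\frac T\eta+\mathcal O_T(1).$$

*Proof:* Let the completed blocks contain $K$ updates. Form a record consisting of:

- for each device, the list of blocks in which it updates, with repetitions;
- a mark on each entry counted by $Q$;
- for each block, the cell of the grid $\eta\mathbb Z$ containing its first update.

We count the records for a given $K$. After update $K$, the $n$ open tasks have indices above $K-L$. Summing over the $K$ closed tasks gives

$$\sum\big(k+L-\sigma(k)\big)\le LK-n(K-L)=\Delta K+nL.$$

The integers $z_k=\lceil k/\Delta\rceil+\lceil L/\Delta\rceil-\lceil\sigma(k)/\Delta\rceil$ are thus nonnegative with sum at most $3K+nL$. The lists are determined by their lengths and by the $z_k$ written device by device. This allows at most $(K+1)^n2^{4K+nL}$ choices. There are at most $2^K$ markings and $2^{K+T/\eta}$ nondecreasing sequences of cells.

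A record with $Q$ marks requires $Q$ distinct arrivals, each at a specified device in a specified interval of length $2\eta$. The expected number of such tuples is $(2\eta)^Q$. Hence, for the random record,

$$\mathbb E\big[e^{-5K}(2\eta)^{-Q}\big]\le2^{nL+T/\eta}\sum_{j\ge0}(j+1)^n(64e^{-5})^j .$$

The series converges, and Jensen's inequality completes the proof. □

## VI. Online Scheduling With Look-Ahead

Property 1 bounds the rate by $\Delta$ divided by the mean lead. Each device should therefore train as late as it safely can.

### A. Local Decision Rule

Consider one device with a due time $D$. An arrival $y\le D$ is *terminal* if the device has no arrival in $(y,\min\{y+w,D\}]$.

*Definition 4. (Waiting Rule):* On a window $[D-s,D]$, train at the first terminal arrival. If the window contains no arrival, train standalone at $D$. Let $\ell_w(s)$ be the mean time from training to $D$, with $\ell_w(s)=0$ for $s\le0$.

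The rule needs look-ahead $w$ and runs standalone with probability $e^{-s}$.

*Lemma 2:* The mean lead is jointly continuous in $(w,s)$ and equals

$$\ell_w(s)=\int_0^s u\,e^{-\min\{u,w\}}q_w(s-u)\,du,\qquad q_w(x)=1+\sum_{j\ge1}\frac{\big(-e^{-w}(x-jw)^+\big)^j}{j!}. \tag{2}$$

Moreover:

1) $1-(1+s)e^{-s}\le\ell_w(s)\le\ell_0(s)=s-1+e^{-s}$.
2) $\ell_w(\kappa s)\le\kappa^2\ell_w(s)$ for $\kappa\ge1$.
3) $s-\ell_w(s)$ is nondecreasing in $s$ and at most $e^w$.
4) As $s\to\infty$, $\ell_w(s)\sim s$ if $e^w=o(s)$, and $\ell_w(s)\sim1+s^2e^{-w}/2$ if $s=o(e^w)$.

*Proof:* Take the window $[0,s]$. Count the arrivals $y\in[0,x-w)$ for which $(y,y+w]$ is empty. The $j$-th binomial moment of this count is $(e^{-w}(x-jw)^+)^j/j!$. By inclusion–exclusion, $q_w(x)$ is the probability that the count is zero. In particular, $q_w$ is nonincreasing and $q_w(x)\ge1-xe^{-w}$.

An arrival at $s-u$ is terminal with probability $e^{-\min\{u,w\}}$. Independently, it has no terminal predecessor with probability $q_w(s-u)$. This proves (2), and continuity follows.

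The rule trains between the first and last arrivals of the window, which gives 1). Substituting $u=\kappa v$ in (2) and using the monotonicity of $q_w$ gives 2).

The training time $\tau$ is pathwise nondecreasing in $s$ and has mean $s-\ell_w(s)$. For $x>w$, we have $q_w'(x)=-e^{-w}q_w(x-w)\le-e^{-w}q_w(x)$. Hence $\mathbb P(\tau>x)\le q_w(x+w)\le\exp(-xe^{-w})$ for all $x\ge0$. This proves 3) and the first part of 4). If $s=o(e^w)$, then $q_w=1-o(1)$ on $[0,s]$, and integrating (2) gives the second part. □

### B. Scheduling Algorithm

Fix $\gamma\in(0,1/4)$ and a target rate $\rho$. Set

$$s=\min\{\ln(1/\varepsilon),(1+\gamma)\ln\Delta\},\qquad B=\lceil\rho s\ln\Delta\rceil,$$

$$\Delta'=\lfloor(1-\gamma)\Delta\rfloor,\qquad g=\min\{n,\Delta-\Delta'+1\}.$$

The scheduler works in epochs. At the start of an epoch, the open tasks have consecutive indices. Renumber them $1,\dots,n$ and reset time to zero. The $r$-th update of the epoch then opens task $n+r$.

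**Algorithm 1: One Epoch.**

1. *Normal mode.* Give task $j\le B$ the due time $d_j=j/\rho+s$, and apply the waiting rule on $[j/\rho,d_j]$.
2. Halt normal mode at the first of the following events.
   - (E1) A task $j$ with $n<j\le B$ has not been opened by time $j/\rho-w$.
   - (E2) An update about to be made would leave more than $\Delta'$ closed tasks with due times in the future.
   - (E3) An update about to be made is standalone, and $e^{-s}>\varepsilon$.
3. *Recovery.* Wait until $d_B$. While some of the tasks $1,\dots,B$ remain, take the lowest-numbered $g$ of them, or all if fewer remain. Close each at its device's next arrival before taking another group.

*Theorem 1:* Let $n,\Delta\to\infty$ with $\Delta\le n^2$, and suppose

$$\rho\,\ell_w(s)\le(1-2\gamma)\Delta,\qquad\rho\big(s+w-\ell_w(s)\big)\le(1-\gamma)n. \tag{3}$$

Then Algorithm 1 satisfies (1), meets the energy budget, and has rate at least $(1-o(1))\rho$.

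*Proof:* The opened tasks always form an initial segment with exactly $n$ unclosed members. Thus every recovery group is open when selected, and the epoch ends with tasks $B+1,\dots,B+n$ open.

Constraint (1) asks that task $j$ be closed by update $j+\Delta$ of the epoch. It suffices that at most $\Delta$ higher-numbered tasks close before it. In normal mode, such tasks have future due times, so (E2) limits them to $\Delta'$. Recovery adds at most $g-1\le\Delta-\Delta'$.

Let $\tau_j$ be the time selected for task $j$. The rule inspects only arrivals in $[j/\rho,\min\{\tau_j+w,d_j\}]$. By (E1), the device is determined by arrivals preceding this interval, and the intervals of one device do not overlap. By the strong Markov property, we may generate normal mode from independent Poisson processes attached to the tasks. The leads $X_j=d_j-\tau_j$ are then i.i.d. with mean $\ell_w(s)$.

If (E1) halts the epoch at task $j$, at least $n$ indices $i<j$ satisfy $s+w-X_i>(j-i)/\rho$. The expected number of such indices is at most $\rho(s+w-\ell_w(s))\le(1-\gamma)n$.

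If (E2) halts it, let $d_i$ be the first future due time. More than $\Delta'$ indices $j\ge i$ then satisfy $X_j>(j-i)/\rho$. Their expected number is at most $1+\rho\ell_w(s)\le1+(1-2\gamma)\Delta$.

Event (E3) has probability at most $B\Delta^{-1-\gamma}$.

Put $m=\min\{n,\Delta\}$. Since $s$ is bounded away from zero, (3) and Lemma 2 give $\rho=\mathcal O(m)$. Hence $B=\mathcal O(m\ln^2m)$. By Chernoff and union bounds, the halting probability is

$$p\le B\big(2e^{-\Omega(m)}+\Delta^{-1-\gamma}\big)=o(1/\ln m).$$

Normal mode inspects nothing after $d_B$, so each recovery group takes mean time at most $H_g$, and the epochs are i.i.d. As $\gamma m\le g\le m+1$, the mean epoch length is at most

$$B/\rho+s+p(B/g+1)H_g=(1+o(1))B/\rho.$$

An epoch has $B$ updates. On average at most $\varepsilon B$ are standalone, and none are if $\varepsilon=0$. The renewal-reward theorem completes the proof. □

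### C. Optimality of Control Decisions

We first price standalone training so that the waiting rule becomes optimal. For arbitrary $s>0$, define

$$\beta=\big(s-\ell_w(s-w)\big)e^{(s-w)^+},\qquad W(u)=\ell_w(u)+\beta e^{-u^+}.$$

By part 3) of Lemma 2, $\beta\le2e^s$, and $(u-\ell_w(u-w))e^{(u-w)^+}$ is nondecreasing for $u\ge0$. Consequently,

$$W(u-w)\ge u\quad(0\le u\le s),\qquad W(s-w)=s. \tag{4}$$

Fix a device and a due time $D$. Let $R(b)=D-y$ for the first terminal arrival $y\ge b$, and let $R(b)=\beta$ if there is none. Thus $\mathbb ER(b)=W(D-b)$.

*Lemma 3:* For $a\ge(D-s)^+$, let $Z(x)=\mathbb E[R(\max\{a,x-w\})\mid\mathcal F_x]$.

1) $Z$ is a submartingale with values in $[0,\beta]$, and $Z(x)\ge W(s)$ for $x\le a$.
2) Suppose $\tau\le D$ is an arrival with $\tau\le x\le\tau+w$. Then $Z(x)\le D-\tau$ if $\tau\ge a$. The same holds if $\tau<D-s$ and $a\le\max\{x,D-s\}$.

*Proof:* For $(D-s)^+\le b<b'$,

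$$R(b')-R(b)=\sum_{\text{terminal }y\in[b,b')}\big(R(y+)-(D-y)\big).$$

Whether $y$ is terminal is known at time $y+w$. If it is, the strong Markov property gives $R(y+)$ the conditional mean $W(D-y-w)$, which is at least $D-y$ by (4). Hence $\mathbb E[R(b')-R(b)\mid\mathcal F_{b+w}]\ge0$, and $Z$ is a submartingale.

Taking expectations with $D=s$ shows that $W$ is nonincreasing on $(-\infty,s]$. In particular, $s=W(s-w)\le\beta$, so $0\le Z\le\beta$. For $x\le a$, we have $Z(x)=W(D-a)\ge W(s)$.

For 2), first suppose $\tau\ge a$. No arrival in $[\max\{a,x-w\},\tau)$ is terminal, because $\tau$ follows it within time $w$. The rule therefore selects an arrival no earlier than $\tau$. This is known at time $x$, so $Z(x)\le D-\tau$.

In the other case, $Z(x)=\mathbb E[R(a)\mid\mathcal F_x]$. If there is an arrival in $[a,\min\{x,D\}]$, then $Z(x)\le s$. Otherwise,

$$Z(x)=W(D-\max\{a,x\})\le W(s-w)=s.$$

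Either way, $Z(x)\le s<D-\tau$. □

We now pass from a fixed due time to deadlines controlled by the scheduler. Call a task $1\le k\le N(T)-L$ *foreseen* if it is closed by co-execution, $t_{k+L}-t_k\le s+w$, and its device has an arrival in $(t_k,t_k+w]$. Let $\Phi$ count these tasks. Abbreviate $W=W(s)$, $N=N(T)$ and $S=S(T)$.

*Lemma 4:* Let $0<\theta<1$ and let $T$ be a multiple of $\theta$. Every scheduler with look-ahead $w$ that obeys (1) satisfies

$$\Big((1-\theta)W-\theta-\frac\beta{\theta\Delta}\Big)\mathbb EN-\beta\,\mathbb ES-W\,\mathbb E\Phi\le\Big(\Delta+\frac{\beta\ln(1+\Delta)}{\theta^2}\Big)T+WL. \tag{5}$$

*Proof:* Fix $h>0$ and define $\beta,W,Z,\Phi$ with $w+h$ in place of $w$. It suffices to prove (5) for these quantities. Indeed, as $h\downarrow0$, the constants converge by Lemma 2, and $\mathbb E\Phi$ converges by dominated convergence. Let $x_k$ be the first point of $h\mathbb Z$ at or after $t_k+w$.

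*Step 1: A supermartingale for each guess of the deadlines.* Divide $(0,T]$ into $J=T/\theta$ equal cells. Fix a vector $\nu\in\mathbb Z_{\ge0}^J$, regarded as a guess of the number of updates in each cell. For $1\le k\le\sum_j\nu_j-L$, put

$$D_k=\theta\min\{j:\nu_1+\dots+\nu_j\ge k+L\}.$$

*Drop* task $k$ if its device has an arrival in $(t_k,x_k]\cap[D_k-s,\infty)$. This is known at time $x_k$. For a task that is kept, let $Z_k$ be the process of Lemma 3 for device $i_k$, with $D=D_k$ and $a=\max\{D_k-s,x_k\}$. Set

$$U_k(x)=\frac{1-\theta Z_k(\min\{x,x_{\sigma(k)}\})/\beta}{1-\theta W/\beta}\qquad(x\ge x_k).$$

Set $U_k=1$ before $x_k$, and at all times for dropped tasks.

The product $\prod_kU_k(x)$ is a positive supermartingale on $h\mathbb Z_{\ge0}$. To see this, condition on $\mathcal F_x$. Factors that start at $x+h$ start at a value at most one, by Lemma 3. The only other factors that can change have $x_k\le x<x_{\sigma(k)}$, and they belong to distinct devices. Their next values are conditionally independent, and each has conditional mean at most its current value.

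Let $M^\nu$ be the product at the first grid point after $T+w$. Then $\mathbb EM^\nu\le1$.

*Step 2: Mixing over guesses.* Give $\nu$ the probability

$$\pi(\nu)=\prod_{j=1}^J\frac1{1+\Delta}\Big(\frac\Delta{1+\Delta}\Big)^{\nu_j}.$$

Let $\nu^*$ be the actual vector of counts. Then $\mathbb E[\pi(\nu^*)M^{\nu^*}]\le\sum_\nu\pi(\nu)\mathbb EM^\nu\le1$. By Jensen's inequality,

$$\mathbb E\ln M^{\nu^*}\le J\ln(1+\Delta)+\mathbb EN/\Delta. \tag{6}$$

*Step 3: Evaluating the correct guess.* For $\nu^*$, we have $t_{k+L}\le D_k\le t_{k+L}+\theta$, and all the tasks considered are closed by time $T$. Put $c_k=Y_k+\theta$ if task $k$ is closed by co-execution, and $c_k=\beta$ otherwise.

Suppose a kept task is closed at an arrival $\tau$. Since it was kept, either $\tau\ge a$ or $\tau<D_k-s$. Also $a\le\max\{x_{\sigma(k)},D_k-s\}$. Lemma 3 therefore gives $Z_k(x_{\sigma(k)})\le c_k$. For standalone closings this inequality is immediate.

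Use $\ln(1-\theta z)\ge-\theta z/(1-\theta)$ and $-\ln(1-\theta z)\ge\theta z$ for $z\in[0,1]$. They yield

$$\frac{(1-\theta)\beta}\theta\ln M^{\nu^*}\ge\sum_{k\text{ kept}}\big((1-\theta)W-c_k\big).$$

A dropped task closed standalone would contribute a nonpositive term. A dropped task closed by co-execution is foreseen and would contribute at most $W$. By Property 1, the sum is therefore at least

$$(1-\theta)W(N-L)-\Delta T-\theta N-\beta S-W\Phi.$$

Taking expectations and applying (6) proves (5). □

### D. Capacity Analysis

*Theorem 2:* Let $n,\Delta\to\infty$ with $\varepsilon\le\varepsilon_0<1$, and put $s_*=\min\{\ln(1/\varepsilon),\ln\Delta\}$.

(a) Without further restrictions,

$$C_0(\varepsilon)\sim\min\Big\{\frac\Delta{s_*-1+e^{-s_*}},\ \frac n{1-\varepsilon}\Big\}.$$

(b) If $\Delta=\mathcal O(n)$ and $w=o(\ln n)$, then

$$C_w(0)\sim\min\Big\{\frac\Delta{\ell_w(\ln\Delta)},\ \frac{n+\Delta}{\ln n}\Big\}.$$

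(c) If $\Delta(w+s_*)=o(n)$, then $C_w(\varepsilon)\sim\Delta/\ell_w(s_*)$.

*Proof:* We fix $\gamma\in(0,1/4)$ and let $\gamma\downarrow0$ at the end.

*Upper bounds.* The second terms in (a) and (b) come from Property 2. For the remaining terms, apply Lemma 4 with

$$s=\min\{\ln(1/\varepsilon),(1-\gamma)\ln\Delta\},\qquad\theta=1/\ln\Delta.$$

Write $\ell=\ell_w(s)$. By Lemma 2, $\ell$ is bounded away from zero and $\ell\ge(1-\gamma)^2\ell_w(s_*)$. Also,

$$\beta\le2\Delta^{1-\gamma},\qquad W\le\ell+2=\mathcal O(\ell),\qquad W-\beta\varepsilon\ge\ell.$$

For large $T$, inequality (5) becomes

$$(1-o(1))\,\mathbb EN-\mathcal O(1)\,\mathbb E\Phi\le(1+o(1))\frac{\Delta T}\ell+\mathcal O_T(1). \tag{7}$$

It remains to control $\Phi$. In case (a), $\Phi=0$ by definition.

In case (b), a foreseen task opens at an arrival, and every device has an arrival within the next $s+w$ time units. Since $s+w\le(1-\gamma+o(1))\ln n$,

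$$\mathbb E\Phi\le nT(1-e^{-s-w})^n\le nT\exp\big(-n^{\gamma-o(1)}\big)=o(1)\,T.$$

In case (c), fix a small $\eta>0$. At most $Q+\Delta$ foreseen tasks close in short or incomplete blocks. To count the others, divide the tasks $1,\dots,N-L$ into at most $N/L$ runs of at most $L$ consecutive indices.

Within a run, the index intervals $[k,k+L]$ of the foreseen tasks share a point. Their union spans time at most $2(s+w)$, so it meets at most $2(s+w)/\eta+2$ long blocks. Thus

$$\Phi\le Q+\Delta+\frac{N\Delta}L\Big(\frac{2(s+w)}\eta+2\Big)=Q+\Delta+o(1)\,N.$$

Lemma 1 now gives

$$\mathbb E\Phi\le\Big(\frac5{\ln(1/(2\eta))}+o(1)\Big)\mathbb EN+\frac T\eta+\mathcal O_T(1).$$

Substitute this in (7), note that $\Delta/\ell\to\infty$, and let $\eta\downarrow0$ after $n,\Delta\to\infty$. In all three cases, $C_w(\varepsilon)\le(1+o(1))\Delta/\ell$.

*Lower bounds.* Now take $s$ as in Algorithm 1. Lemma 2 gives $\ell_w(s)\le(1+\gamma)^2\ell_w(s_*)$. We verify (3) in each case and apply Theorem 1.

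For (c), take $\rho=(1-2\gamma)\Delta/\ell_w(s)$. Then $\rho(s+w)=o(n)$.

For (a), we may assume $\Delta\le n^2$. Capacity is nondecreasing in $\Delta$, and the claimed minimum equals $n/(1-\varepsilon)$ once $\Delta\ge n^2$. Take

$$\rho=(1-2\gamma)\min\{\Delta/\ell_0(s),\ n/(1-\varepsilon)\}.$$

Condition (3) holds because $s-\ell_0(s)=1-e^{-s}\le1-\varepsilon$.

For (b), case (c) covers $\Delta\le\sqrt n$. Passing to subsequences, assume $\Delta>\sqrt n$, so that $w=o(s)$. Since $\Delta/L$ is bounded away from one, eventually $\ell_0(s)\ge s\Delta/L$. By continuity, some $w'\in[0,w]$ satisfies

$$\ell_{w'}(s)=\max\{\ell_w(s),\ s\Delta/L\}.$$

Run Algorithm 1 with look-ahead $w'$ and

$$\rho=(1-2\gamma)\frac{\Delta}{\ell_{w'}(s)}=(1-2\gamma)\min\Big\{\frac\Delta{\ell_w(s)},\frac Ls\Big\}.$$

Then $\rho(s-\ell_{w'}(s))\le(1-2\gamma)(L-\Delta)=(1-2\gamma)n$ and $\rho w'=o(n)$, so (3) holds. Finally, $s\le(1+\gamma+o(1))\ln n$. □

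*Corollary 1:* Let $n,\Delta\to\infty$, require full co-execution, and write $C_w=C_w(0)$.

1) Suppose $\Delta\le n/\ln n$. Then $(1-o(1))\Delta\le C_\infty\le e(\Delta+1)$, and

$$C_w\sim\begin{cases}\Delta/\ln\Delta,&w-\ln\ln\Delta\to-\infty,\\ \Delta/(1+e^{-c}/2),&w=2\ln\ln\Delta+c,\ c\text{ fixed}.\end{cases}$$

In particular, $C_w=\Theta(C_\infty)$ if and only if $w\ge2\ln\ln\Delta-\mathcal O(1)$.

2) Suppose $n/\ln n\le\Delta=\mathcal O(n)$ and $w-2\ln\ln\Delta\to\infty$. Then $C_w\sim C_\infty\sim(n+\Delta)/\ln n$, whereas $C_0\sim\Delta/\ln n$.

*Proof:* In 1), $L/\ln n\ge\Delta$ and $\ell_w(\ln\Delta)\ge1-o(1)$. The displayed rates follow from Theorem 2(b) and part 4) of Lemma 2. The other claims follow from Property 2 and monotonicity in $w$, on letting $c\to\pm\infty$.

In 2), use look-ahead $\min\{w,3\ln\ln\Delta\}$, for which the mean lead tends to one. Since $\Delta\ge(1-o(1))L/\ln n$, Theorem 2(b) gives a rate asymptotic to $L/\ln n$. This matches Property 2. Theorem 2(a) gives $C_0$. □

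## VII. Discussion

*The price of energy saving:* Fix $\varepsilon\in(0,1)$. Below the arrival limit $n/(1-\varepsilon)$, Theorem 2(a) says that each unit of online update rate costs $\ln(1/\varepsilon)-1+\varepsilon$ units of slack. As $\varepsilon$ falls below $1/\Delta$, this price stops growing to first order. Misses are then rare enough for the whole system to wait for them.

*Why the window is doubly logarithmic:* A device must start watching about $\ln\Delta$ time units before its due time. With look-ahead $w$, it trains prematurely only when an arrival is followed by a gap longer than $w$. Such arrivals have rate $e^{-w}$ and, when rare, add a mean lead of about $e^{-w}(\ln\Delta)^2/2$. This balances the unavoidable lead of one at $w\approx2\ln\ln\Delta$.

*Positive training time:* Parts (b) and (c) of Theorem 2 persist if every run occupies its device for a common time $d=\mathcal O(1)$. Completions occur in the order of starts, so the upper bounds still apply. For the lower bounds, replace $w$ by $\max\{w,d\}$ in (E1) and in the additive term of (3). Also pause for time $d$ after $d_B$ and after each recovery group. The estimates in Theorem 1 are unchanged to first order.

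*What remains open:* For $\Delta=o(n/\ln n)$, we locate $C_\infty(0)/\Delta$ only between $1$ and $e$ asymptotically. The analysis assumes identical independent devices and exact forecasts, and it concerns lag rather than gradient gap or model accuracy. The results are asymptotic and make no prediction about the 25-user experiments of [1].

## VIII. Conclusion

We determined the asymptotic online capacity of co-execution scheduling for identical devices with Poisson application arrivals and a hard lag bound. In the regimes of Theorem 2, the capacity is the lag slack divided by the mean lead of one optimally waiting device, unless the supply of arrivals limits it first. Under full co-execution with slack $\mathcal O(n)$, a doubly logarithmic look-ahead comes within a constant factor of the offline rate. For slack at most $n/\ln n$, that much look-ahead is also necessary.

## References

[1] C. Wang and H. Wu, "Energy optimization for federated learning on consumer mobile devices with asynchronous SGD and application co-execution," *IEEE Trans. Mobile Comput.*, 2024, doi: 10.1109/TMC.2024.3379236.

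[2] C. Wang, B. Hu, and H. Wu, "Energy minimization for federated asynchronous learning on battery-powered mobile devices via application co-running," in *Proc. IEEE ICDCS*, 2022.

[3] M. J. Neely, *Stochastic Network Optimization With Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[4] A. Koloskova, S. Stich, and M. Jaggi, "Sharper convergence guarantees for asynchronous SGD for distributed and federated learning," in *Proc. NeurIPS*, 2022.

[5] L. Leconte, M. Jonckheere, S. Samsonov, and E. Moulines, "Queuing dynamics of asynchronous federated learning," 2024, *arXiv:2405.00017*.

[6] A. Alahyane, C. Comte, M. Jonckheere, and E. Moulines, "Optimizing asynchronous federated learning: A delicate trade-off between model-parameter staleness and update frequency," 2025, *arXiv:2502.08206*.

[7] A. Alahyane, C. Comte, and M. Jonckheere, "Optimization trade-offs in asynchronous federated learning: A stochastic networks approach," 2026, *arXiv:2603.26231*.

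[8] M. Carr and B. Hajek, "Scheduling with asynchronous service opportunities with applications to multiple satellite systems," *IEEE Trans. Autom. Control*, vol. 38, no. 12, 1993.

[9] J. Spencer, M. Sudan, and K. Xu, "Queuing with future information," *Ann. Appl. Probab.*, vol. 24, no. 5, pp. 2091–2142, 2014.

[10] K. Xu, "Necessity of future information in admission control," *Oper. Res.*, vol. 63, no. 5, 2015.

[11] D. Christou, J. Chen, N. Sharma, A. Akella, S. Chawla, and S. Shakkottai, "Online batching with lookahead: Adversarial limits and stochastic gains," 2026, *arXiv:2610.16013*.

[12] H. Wu, X. Lin, X. Liu, and Y. Zhang, "Application-level scheduling with deadline constraints," in *Proc. IEEE INFOCOM*, 2014.

[13] J. MacQueen and R. G. Miller, "Optimal persistence policies," *Oper. Res.*, vol. 8, no. 3, 1960.

[14] J. D. C. Little, "A proof for the queuing formula: $L=\lambda W$," *Oper. Res.*, vol. 9, no. 3, 1961.

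[15] J. Buhler, D. Eisenbud, R. Graham, and C. Wright, "Juggling drops and descents," *Amer. Math. Monthly*, vol. 101, no. 6, 1994.

[16] H. Robbins, "Statistical methods related to the law of the iterated logarithm," *Ann. Math. Statist.*, vol. 41, no. 5, 1970.
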